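# Robust for Every Labeling: A Quadratic Law for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the universal law of robustness, a smooth fit of $N$ noisy samples in dimension $d$ requires about $Nd$ parameters. Bombari, Kiyani and Mondelli proved a sensitivity bound at this scale for the neural tangent kernel (NTK) when $N\lesssim d$, and their argument covers all labelings at once. We ask what such a guarantee costs when $N\gg d$, and find that the threshold is $N^2$. For every feature map, with no regularity assumption, the minimum-norm interpolator needs $N^2/\mathrm{polylog}\,N$ parameters to have a bounded Lipschitz constant for all labelings. The obstruction comes from the training rule. We give a model that contains a smooth interpolant of every labeling once it has order $Nd$ parameters, while its minimum-norm interpolators are all smooth only from order $N^2$ on. Between these scales, the best Lipschitz constant over all feature maps is $\Theta(\sqrt{\log N})$, attained by ReLU random features with a large bias. With a fixed activation and $p$ parameters, random features and the NTK have Lipschitz constant $\Omega(N/\sqrt p)$ for some labeling.

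## 1 Introduction

Trained networks often change their output sharply under small input perturbations. Bubeck and Sellke [BS21] related this to model size: an interpolant of noisy data with $p$ parameters has Lipschitz constant at least about $\sqrt{Nd/p}$. Bombari, Kiyani and Mondelli [BKM23] asked whether empirical risk minimization (ERM) reaches this scale. Measuring the gradient at a test point, they found a negative answer for a large class of random features (RF), and a positive one for the NTK with an even activation.

Their positive result goes through the operator norm of an interaction matrix. It therefore holds for all labelings simultaneously, even those chosen after the inputs and weights are known. It gives robustness only for widths $N\lesssim k\lesssim d$, where the number of parameters $p\asymp kd$ exceeds both $Nd$ and $N^2$. This leaves open which of the two quantities matters in general:

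> *How many parameters does ERM need in order to be robust whatever the labels are?*

**Main contribution.** Let $\mathcal L$ be the largest Lipschitz constant of the ERM solution over all sign labelings.

- For every feature map, $\mathcal L=O(1)$ forces $p\ge N^2/\mathrm{polylog}\,N$. More generally, staying robust under $m$ label flips forces $p\ge m^2/\mathrm{polylog}\,m$ (Theorem 1).
- For $d\le N\le d^{O(1)}$, random polynomial features have $\mathcal L\asymp 1+N/\sqrt p$, so the exponent $2$ is optimal. The same model contains $O(1)$-Lipschitz interpolants of all labelings already at $p\asymp Nd$ (Theorem 2).
- For RF and NTK models with a fixed activation, the worst-case sensitivity is $\Omega(N/\sqrt p)$ even on average over the test point (Theorem 3).
- For $Nd\log^3N\lesssim p\le N^{2-\varepsilon}$, the best $\mathcal L$ over all feature maps is $\Theta(\sqrt{\log N})$. It is attained by RF with a shifted ReLU (Theorem 4).

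The proof of the first result extracts from the ERM solution a positive semidefinite kernel of rank at most $p$. This kernel is large on nearby points and has mean absolute value $O(1/N)$. We show that any such kernel has rank nearly $N^2$.

## 2 Related work

**Laws of robustness.** The trade-off between size and smoothness was conjectured in [BLN21] and proved for polynomially bounded parameters in [BS21]. Later work treats other data distributions [WHZ23, P26] and two-layer networks with unbounded weights [S26]. These bounds apply to every interpolant in a class. By Theorem 2, no such bound that is valid for all models can require more than order $Nd$ parameters at polynomial sample sizes.

**RF and NTK regression.** The closest work is [BKM23], together with [D21]. Both analyze ERM for specific feature maps, whereas Theorem 1 covers all of them. For general feature maps, lower bounds of order $N/p$ on the variance caused by fitting noise appear in [MVSS20, H21]. The leverage estimate in Appendix C is of that kind. Our use of Gegenbauer polynomials follows [GMMM21].

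**Corrupted labels.** Certificates against label flips, such as [RWRK20], protect the prediction at a given point. The effect of label noise on adversarial risk is studied in [PS23]. Neither addresses the number of parameters.

**Hashing and sparse codes.** Two of our tools come from lower bounds for near neighbor search: hypercontractivity [PTW10] and log-convexity of noise stability [OWZ14]. We apply them to the rank of a signed kernel. Random units with a high threshold go back to sparse distributed memory [K88], and tensor interpolants were used in [BLN21].

## 3 Preliminaries

**Notation.** Inputs lie on $\mathbb S=\{x\in\mathbb R^d:\|x\|=\sqrt d\}$, with $d\ge3$. The norm $\|\cdot\|$ is Euclidean, and $\|f\|_r$ is the $L^r$ norm of a function. Gradients are tangent to $\mathbb S$. Positive constants $c,C$ may change between lines. "With high probability" means with probability tending to one as $N,d\to\infty$.

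**The ERM solution.** Let $x_1,\dots,x_N$ be i.i.d. with law $P_X$, and let $\Phi:\mathbb S\to\mathbb R^p$ be Borel. The map $\Phi$ may be random, provided it is independent of the inputs. Put $K_{ij}=\langle\Phi(x_i),\Phi(x_j)\rangle$. If $K$ is invertible, gradient descent from zero on the square loss yields the minimum-norm interpolator

$$f_Y=\sum_{i=1}^Ny_i\psi_i,\qquad \psi_i(z)=\sum_{j=1}^N(K^{-1})_{ij}\langle\Phi(x_j),\Phi(z)\rangle .$$

As in [BKM23], we call it the ERM solution. Note that $\psi_i(x_j)=\delta_{ij}$.

**Robustness over all labelings.** We use the scale-invariant quantities

$$\mathrm{Lip}(f)=\sqrt d\sup_{z\ne z'\in\mathbb S}\frac{|f(z)-f(z')|}{\|z-z'\|},\qquad \mathcal L=\max_{Y}\mathrm{Lip}(f_Y),\qquad \mathcal S^*(z)=\max_Y\sqrt d\,\|\nabla f_Y(z)\|,$$

where $Y$ ranges over $\{\pm1\}^N$. Thus $\mathcal S^*(z)\le\mathcal L$. The sensitivity of [BKM23] also includes the radial derivative, so its maximum over $Y$ is at least $\mathcal S^*(z)$.

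For a budget of $m\le N$ label flips, let

$$\mathcal L_m=\min_Y\ \max\{\mathrm{Lip}(f_{Y'}):Y'\text{ differs from }Y\text{ in at most }m\text{ entries}\}.$$

Then $\mathcal L_N=\mathcal L$, and a lower bound on $\mathcal L_m$ applies to every clean labeling. All these quantities are set to $+\infty$ when $K$ is singular.

## 4 Main Result for Arbitrary Feature Maps

**Assumption 1 (Data distribution).** $P_X$ is the law of $G(g)$, where $g\sim\mathcal N(0,I_D)$. The map $G:\mathbb R^D\to\mathbb S$ is weakly differentiable, with $\mathbb E\|\nabla G(g)\|_F^2\le\kappa d$ for some $\kappa\ge1$.

The uniform distribution satisfies this with $G(g)=\sqrt d\,g/\|g\|$ and $\kappa=(d-1)/(d-2)\le2$. So does the output of any $O(1)$-Lipschitz generator with values in $\mathbb S$.

**Theorem 1.** *Let Assumption 1 hold, and let $\Phi$ be any feature map into $\mathbb R^p$. Let $L\ge1$, $1\le m\le N$ and $\gamma\in(0,1]$. If $\mathbb P(\mathcal L_m\le L)\ge\gamma$, then*

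$$p\ \ge\ m^2\Big(e+\frac{\log m}{L^2}\Big)^{-CL^2},$$

*where $C$ depends only on $\kappa$ and $\gamma$.*

**Comparison with the universal law.** For $m=N$ and fixed $L$, the theorem requires $N^2/\mathrm{polylog}\,N$ parameters. This exceeds $Nd$ by a polynomial factor whenever $N\ge d^{1+\varepsilon}$. Taking $L=c\sqrt{\log N}$, with $c=c(\kappa,\gamma,\varepsilon)$ small, gives for large $N$

$$p\le N^{2-\varepsilon}\quad\Longrightarrow\quad\mathbb P\big(\mathcal L\le c\sqrt{\log N}\big)<\gamma. \tag{1}$$

**Few flips suffice.** Starting from any labeling, $\sqrt p\,\mathrm{polylog}\,p$ well-chosen flips break any fixed Lipschitz bound, provided there are that many labels. At $p\asymp Nd$, this is a fraction of about $\sqrt{d/N}$ of the labels.

**Other initializations.** An initialization that does not depend on $Y$ adds the same function to every $f_Y$. The proof uses only differences $f_Y-f_{Y'}$, so it covers this case too.

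### 4.1 Outline of the Argument

The proof has three steps, carried out in Appendix B. Put $\beta=\gamma/2$ and $\epsilon=12L/m$.

**Step 1. Each label has little influence.** An adversary can align the signs of $m$ of the functions $\psi_i$ at any point. Hence most of them must be small on average.

**Lemma 1.** *With probability at least $\beta$, $K$ is invertible, $\mathrm{Lip}(\psi_1)\le L$ and $\|\psi_1\|_1\le\epsilon$.*

**Step 2. Influence yields a positive kernel.** We freeze all inputs but one and symmetrize. This is the step that uses the minimum-norm property.

**Lemma 2.** *There are a set $\mathcal G$ with $P_X(\mathcal G)\ge\beta$ and a map $U:\mathbb S\to\mathbb R^p$ with $\|U\|=\mathbf 1_{\mathcal G}$ such that $R(x,z)=\langle U(x),U(z)\rangle$ satisfies:*

*(a) $\mathbb E|R(x,z)|\le\epsilon$ for independent $x,z\sim P_X$;*

*(b) $R(x,z)\ge1/2$ whenever $x,z\in\mathcal G$ and $\|x-z\|\le\sqrt d/(2L)$.*

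**Step 3. Such a kernel has large rank.** Positivity carries the correlation in (b) from short distances to almost independent pairs. At that range, hypercontractivity bounds an $L^2$ norm by nearly an $L^1$ norm, which produces the exponent $2$.

**Lemma 3.** *There is $C_1=C_1(\kappa,\beta)$ such that any such $U$ satisfies, for all $0<\rho\le1/e$,*

$$\rho^{C_1L^2}\le\sqrt p\,\epsilon^{1/(1+\rho)}.$$

Theorem 1 follows by choosing $\rho$.

## 5 Main Result for Polynomial Features

The remaining theorems concern uniform data.

**Assumption 2 (Uniform data).** $P_X$ is uniform on $\mathbb S$.

Write $\bar x=x/\sqrt d$. The random polynomial features of degree $\ell$ are $\Phi(x)=W\bar x^{\otimes\ell}$, where $W\in\mathbb R^{p\times d^\ell}$ has i.i.d. $\mathcal N(0,1/p)$ entries.

**Theorem 2.** *Let Assumption 2 hold, and let $d\le N\le d^a$ with $a$ fixed. There are $\ell,c,C$, depending only on $a$, such that for $p\ge CNd$ the following hold with high probability.*

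*(i) Every $Y\in[-1,1]^N$ has an exact interpolant $f=\langle\Phi(\cdot),\theta\rangle$ with $\mathrm{Lip}(f)\le C$.*

*(ii) The ERM solution satisfies $c(1+N/\sqrt p)\le\mathcal L\le C(1+N/\sqrt p)$.*

*Proof sketch.* The Lipschitz constant is controlled by the injective tensor norm. In that norm, the row space of $W$ approximates the tensor $\sum_iy_i\bar x_i^{\otimes\ell}$ within $O(\sqrt{Nd/p})$. ERM instead applies $W^\top W$ to a tensor of this form, which costs $O(N/\sqrt p)$. See Appendix D. ∎

**Model versus training rule.** Part (ii) shows that Theorem 1 is tight up to its logarithmic factor. At $p\asymp Nd$, ERM returns for some labeling a function with Lipschitz constant of order $\sqrt{N/d}$. By part (i), the same model contains an $O(1)$-Lipschitz interpolant of those labels.

**The sample size must be polynomial.** The remark at the end of Appendix B shows that $\mathcal L=O(1)$ forces $N\le d^{O(1)}$, however large $p$ is.

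## 6 Main Results for Random Features and NTK Regression

Let $V\in\mathbb R^{k\times d}$ have i.i.d. rows $v_j\sim\mathcal N(0,I/d)$. The RF map is $\Phi(x)=\phi(Vx)$, with $p=k$. The NTK map is $\Phi(x)=x\otimes\phi'(Vx)$, with $p=kd$. The symmetrized NTK of [BKM23] has the same ERM solution.

**Assumption 3 (Fixed activation).** The function $\phi$ does not depend on $N,d,k$. For RF, $\phi$ is Lipschitz. For the NTK, $\phi'$ is Lipschitz.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $k\le d^a$. For both models, with high probability,*

$$\mathbb E_z\,\mathcal S^*(z)\ge cN/\sqrt p,\qquad c=c(\phi,a).$$

*Proof sketch.* Every function in the model keeps a constant share of its norm in bounded degree, so its $L^1$ and $L^2$ norms are comparable. A typical $\psi_i$ has $L^2$ norm at least $c/\sqrt p$, and the adversary adds up $N$ such contributions. See Appendix C. ∎

**Comparison with the NTK upper bound.** The bound of [BKM23] is $O(\log k\,(\sqrt{N/k}+N/k))$. Its first term is the scale of the universal law. When $k\asymp d$, its second term has the order of our lower bound, which holds for even activations as well.

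A bias that grows with $N$ avoids this polynomial loss.

**Theorem 4.** *There are absolute constants $c_0,C_0,C$ with the following property. Let Assumption 2 hold, with $\log^6N\le d\le N$ and $C_0Nd\log^3N\le k\le N^3$. Define $\tau$ by $\mathbb P(\mathcal N(0,1)>\tau)=c_0/N$. Then RF with activation $(t-\tau)_+$ has $\mathcal L\le C\sqrt{\log N}$ with high probability.*

*Proof sketch.* A neuron fires on $O(1)$ training points on average. This makes $K$ diagonally dominant and lets us bound the gradient by a sum of absolute values, with no cancellation between labels. See Appendix E. ∎

Combining Theorem 4 with (1) gives the optimal order.

**Corollary.** *Fix $\varepsilon>0$. Let Assumption 2 hold, with $N$ large, $d\ge\log^6N$ and $C_0Nd\log^3N\le p\le N^{2-\varepsilon}$. The infimum of the median of $\mathcal L$, over all feature maps into $\mathbb R^p$, is $\Theta_\varepsilon(\sqrt{\log N})$.*

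## 7 Conclusions

For polynomial sample sizes $N\ge d$, a model of size $Nd$ can represent robust interpolants of all labelings. Minimum-norm training needs size nearly $N^2$ to return them, whatever the features. In between, sparse features reduce the loss from $N/\sqrt p$ to $\sqrt{\log N}$, and no features do better.

We do not know whether the logarithmic factor in Theorem 1 is necessary for fixed $L$. Our lower bounds concern adversarially chosen labels and features that are independent of the data. They do not cover a single random labeling or learned features.

## A Standard Tools

**(A1) Caps.** For $x$ uniform on $\mathbb S$, a unit vector $e$ and $t\ge0$, we have $\mathbb P(\langle e,x\rangle>t)\le e^{-t^2/2}$. Hence, under Assumption 2, with high probability

$$\max_{i\ne j}|\langle\bar x_i,\bar x_j\rangle|\le\eta:=3\sqrt{\log N/d}.$$

**(A2) Gaussian space** [BGL14]. Let $h=\sum_nh_n$ be the Hermite decomposition, and let $T_\rho h=\sum_n\rho^nh_n$. For $\rho$-correlated standard Gaussians, $\mathbb Eh(g)h(g')=\sum_n\rho^n\|h_n\|_2^2$. Also $\mathbb E\|\nabla h\|^2=\sum_nn\|h_n\|_2^2$. Nelson's hypercontractive inequality states that $\|T_{\sqrt\rho}h\|_2\le\|h\|_{1+\rho}$.

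**(A3) The sphere** [B92, BGL14]. Polynomials of degree at most $M$ on $\mathbb S$ satisfy $\|h\|_4\le C_M\|h\|_2$. Lipschitz functions satisfy Cheeger's inequality $\|f-\mathbb Ef\|_1\le C\,\mathbb E\|\nabla f\|$. Neither constant depends on $d$.

**(A4) Gordon's escape theorem** [V18, Section 9.4]. Let $\mathcal T$ be a set of unit vectors, with Gaussian width $w(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle$. The kernel of a Gaussian matrix with $p\ge Cw(\mathcal T)^2$ rows misses $\mathcal T$ with probability at least $1-2e^{-cp}$.

## B Proofs for Arbitrary Feature Maps

If $\Phi$ is random, fix a realization for which $\mathbb P(\mathcal L_m\le L\mid\Phi)\ge\gamma$.

**Proof of Lemma 1.** Suppose $\mathcal L_m\le L$, and let $Y$ attain the minimum in its definition. For $S\subseteq[m]$, let $Y^S$ be $Y$ with the entries in $S$ flipped. The function

$$h_S=\sum_{i\in S}y_i\psi_i=\tfrac12(f_Y-f_{Y^S})$$

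has $\mathrm{Lip}(h_S)\le L$. In particular, $\mathrm{Lip}(\psi_i)\le L$ for $i\le m$.

Since $|h_S(x_1)|\le1$ and $\mathbb S$ has diameter $2\sqrt d$, we have $|h_S|\le1+2L\le3L$ everywhere. Given $z$, apply this to $S=\{i\le m:y_i\psi_i(z)\ge0\}$ and to its complement in $[m]$. We obtain $\sum_{i\le m}|\psi_i(z)|\le6L$. After integrating over $z$, at least half of the indices $i\le m$ have $\|\psi_i\|_1\le\epsilon$.

Let $E_i$ be the event of the lemma with $\psi_i$ in place of $\psi_1$. We have shown that $\sum_{i\le m}\mathbb P(E_i)\ge\gamma m/2$. These probabilities are equal by exchangeability. ∎

**Proof of Lemma 2.** By Fubini's theorem, fix $x_2,\dots,x_N$ so that the set $\mathcal G$ of values of $x_1$ for which $E_1$ holds has measure at least $\beta$. Let $\Pi$ be the projection onto the orthogonal complement of $\Phi(x_2),\dots,\Phi(x_N)$. For $x\in\mathcal G$, invertibility of $K$ gives $\Pi\Phi(x)\ne0$.

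The parameter vector of $\psi_1$ lies in the span of the training features. It is orthogonal to the last $N-1$ of them and has inner product one with the first. So when $x_1=x\in\mathcal G$, the function $\psi_1$ equals

$$\psi^x(z)=\frac{\langle\Pi\Phi(x),\Pi\Phi(z)\rangle}{\|\Pi\Phi(x)\|^2}.$$

Set $U(x)=\Pi\Phi(x)/\|\Pi\Phi(x)\|$ on $\mathcal G$ and $U=0$ elsewhere. For $x,z\in\mathcal G$, the numbers $R(x,z)$, $\psi^x(z)$ and $\psi^z(x)$ have the same sign, and

$$R(x,z)^2=\psi^x(z)\,\psi^z(x).$$

Thus $|R(x,z)|\le\frac12(|\psi^x(z)|+|\psi^z(x)|)$, and integrating over $\mathcal G\times\mathcal G$ gives (a).

For (b), recall that $\psi^x(x)=1$ and $\mathrm{Lip}(\psi^x)\le L$. Both factors above are therefore at least $1/2$ when $\|x-z\|\le\sqrt d/(2L)$. ∎

**Proof of Lemma 3.** Let $g,g'$ be $\rho$-correlated, and put $x=G(g)$, $x'=G(g')$. Applying (A2) to the coordinates of $U\circ G$ gives

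$$F(\rho):=\mathbb ER(x,x')=\sum_{n\ge0}w_n\rho^n,\qquad w_n\ge0,\quad\sum_nw_n\le1.$$

*Lower bound on $F$.* First take $\rho=e^{-t}$ with $t=\beta^2/(48\kappa L^2)\le1$. By (A2) and $1-e^{-tn}\le tn$,

$$\mathbb E\|x-x'\|^2\le2t\,\mathbb E\|\nabla G\|_F^2\le2t\kappa d.$$

Markov's inequality gives $\mathbb P(\|x-x'\|>\sqrt d/(2L))\le\beta^2/6$. Applying (A2) to $\mathbf 1_{\mathcal G}\circ G$ gives $\mathbb P(x,x'\in\mathcal G)\ge\beta^2$. The kernel $R$ vanishes off $\mathcal G\times\mathcal G$ and satisfies $|R|\le1$. Hence (b) yields

$$F(e^{-t})\ge\tfrac12\big(\beta^2-\beta^2/6\big)-\beta^2/6=\beta^2/4.$$

Now let $\rho\le1/e$ and $s=\log(1/\rho)/t\ge1$. Jensen's inequality for the weights $w_n$, with the missing mass placed at zero, gives

$$F(\rho)=\sum_nw_n(e^{-tn})^s\ge F(e^{-t})^s\ge\rho^{C_1L^2},\qquad C_1=\frac{48\kappa}{\beta^2}\log\frac4{\beta^2}. \tag{2}$$

*Upper bound on $F$.* Let $\tilde U=T_{\sqrt\rho}(U\circ G)$ and $\Sigma=\mathbb E\tilde U\tilde U^\top\in\mathbb R^{p\times p}$. Then $F(\rho)=\operatorname{tr}\Sigma\le\sqrt p\,\|\Sigma\|_F$.

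View $R$ as a function of a standard Gaussian pair $(g,h)\in\mathbb R^{2D}$. Then $T_{\sqrt\rho}R(g,h)=\langle\tilde U(g),\tilde U(h)\rangle$. By Nelson's inequality, $|R|\le1$ and (a),

$$\|\Sigma\|_F=\|T_{\sqrt\rho}R\|_2\le\|R\|_{1+\rho}\le\epsilon^{1/(1+\rho)}.$$

Together with (2), this proves the lemma. ∎

**Proof of Theorem 1.** We have $\epsilon^{2/(1+\rho)}\le144L^2m^{-2+2\rho}$, so Lemma 3 gives

$$p\ge m^2\,\frac{\rho^{2C_1L^2}m^{-2\rho}}{144L^2}.$$

Choose $\rho=(e+L^{-2}\log m)^{-1}$. Then $m^{-2\rho}\ge e^{-2L^2}\ge\rho^{2L^2}$ and $144L^2\le e^{5L^2}\le\rho^{-5L^2}$. The theorem follows with $C=2C_1+7$. ∎

**Remark (a bound free of $p$).** The density of a $\rho$-correlated Gaussian pair with respect to an independent pair has $L^2$ norm $(1-\rho^2)^{-D/2}$. For $\rho=1/(3\sqrt D)$ this is at most $2$, so Cauchy–Schwarz gives $F(\rho)\le2\sqrt\epsilon$. With (2) we get $m\le48L(9D)^{C_1L^2}$. For uniform data, $D=d$.

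## C Proofs for Fixed Activations

Let $P_n$ be the projection onto spherical harmonics of degree $n$, and let $P_{[r,s]}=\sum_{r\le n\le s}P_n$. Write $\mathcal V$ for the span of the coordinates of $\Phi$.

**Lemma 4.** *Let Assumption 2 hold. Suppose that every $f\in\mathcal V$ is Lipschitz and satisfies*

$$\Big\|\sum_{n>M}P_nf\Big\|_2\le B\,\|P_{[1,M]}f\|_2. \tag{3}$$

*Then $\mathbb E_z\mathcal S^*(z)\ge c(M,B)\,N/\sqrt p$ with probability at least $1-1/N$.*

*Proof.* Let $\mathcal V_0=\{f-\mathbb Ef:f\in\mathcal V\}$. For $f\in\mathcal V_0$, put $h=P_{[1,M]}f$. Hölder's inequality and (A3) give

$$\|h\|_2^2=\mathbb E[fh]\le C_M\|f\|_{4/3}\|h\|_2\le C_M\|f\|_1^{1/2}\|f\|_2^{1/2}\|h\|_2.$$

By (3), $\|f\|_2\le(1+B)\|h\|_2$. Hence $\|f\|_1\ge c\|f\|_2$ on $\mathcal V_0$.

We may assume that $K$ is invertible. We have $\mathcal S^*(z)=\sqrt d\max_u\sum_i|\langle\nabla\psi_i(z),u\rangle|$, where $u$ ranges over unit tangent vectors. Averaging over $u$ gives $\mathcal S^*(z)\ge c\sum_i\|\nabla\psi_i(z)\|$. By Cheeger's inequality and the norm comparison,

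$$\mathbb E_z\mathcal S^*(z)\ge c\sum_i\|\psi_i-\mathbb E\psi_i\|_2.$$

Let $\Lambda(x)^2$ be the sum of the squares of an orthonormal basis of $\mathcal V_0$. Then $\mathbb E\Lambda^2\le p$, and $|f(x)|\le\Lambda(x)\|f\|_2$ for $f\in\mathcal V_0$. With cyclic indices,

$$1=\psi_i(x_i)-\psi_i(x_{i+1})\le\|\psi_i-\mathbb E\psi_i\|_2\,\big(\Lambda(x_i)+\Lambda(x_{i+1})\big).$$

By Chebyshev's inequality, $\sum_i\Lambda(x_i)\le2N\sqrt p$ with probability at least $1-1/N$. The inequality between harmonic and arithmetic means then gives $\sum_i\|\psi_i-\mathbb E\psi_i\|_2\ge N/(4\sqrt p)$. ∎

**Proof of Theorem 3.** It suffices to verify (3) with high probability over $V$. This is immediate if $\phi$ is a polynomial, so assume it is not.

Write $v_j=r_je_j$ with $\|e_j\|=1$. With high probability, $\max_j|r_j-1|=o(1)$ and $|\langle e_j,e_{j'}\rangle|\le d^{-1/3}$ for all $j\ne j'$.

*Atoms.* We use two kinds of functions:

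$$h(r_j\langle e_j,x\rangle)\qquad\text{and}\qquad\phi'(r_j\langle e_j,x\rangle)\langle w,x\rangle,\quad w\perp e_j,\ \|w\|=1.$$

For RF, only the first kind occurs, with $h=\phi$. For the NTK, both occur, with $h(t)=t\phi'(t)$, which is again not a polynomial. Every $f\in\mathcal V$ is a combination $\sum_sb_sA_s$ of at most $2k$ atoms, with at most one of each kind per neuron. Each atom has $\|A_s\|_2\le C$.

Let $Z_n(e)$ be the zonal harmonic of degree $n$ with pole $e$ and unit $L^2$ norm. Then $\mathbb E[Z_n(e)Z_n(e')]=Q_n(\langle e,e'\rangle)$, where $Q_n$ is the Gegenbauer polynomial with $Q_n(1)=1$. For $n\ge1$, put

$$\lambda_n=Q_n'(1)=\frac{n(n+d-2)}{d-1}\ge\max(n,n^2/d).$$

By the Funk–Hecke formula, $P_n$ maps an atom of the first kind to $c_n(h,r_j)Z_n(e_j)$, with a coefficient that does not depend on $e_j$. Apply this to $\phi$ and differentiate in the pole. It follows that $P_n$ maps an atom of the second kind to $r_j^{-1}c_n(\phi,r_j)\,\partial_wZ_n(e_j)$. Here $\|\partial_wZ_n(e_j)\|_2^2=\lambda_n$, and $\partial_wZ_n(e_j)$ is orthogonal to $Z_n(e_j)$.

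*High degrees are nearly orthogonal.* Fix an integer $\ell>3a+4$. We use the classical identities [AH12]

$$Q_n(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^n,\qquad(1-t^2)Q_n'=n(Q_{n-1}-tQ_n),$$

$$(1-t^2)Q_n''=(d-1)(tQ_n'-\lambda_nQ_n),$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

Let $|t|\le d^{-1/3}$. The complex number in the first identity has modulus at most $\min(1,\sqrt{t^2+\xi^2})$. Therefore $|Q_n(t)|\le\omega:=C_\ell d^{-(\ell-1)/3}$ for all $n\ge\ell-1$. For $n\ge\ell$, the other two identities give $|Q_n'(t)|\le4n\omega$ and $|Q_n''(t)|\le10d\lambda_n\omega$.

Now take atoms of two different neurons, and let $t$ be the inner product of their poles. Differentiating $Q_n(\langle e,e'\rangle)$ shows that the cosine between their degree-$n$ parts is bounded in absolute value by one of

$$|Q_n(t)|,\qquad|Q_n'(t)|/\sqrt{\lambda_n},\qquad(|Q_n''(t)|+|Q_n'(t)|)/\lambda_n.$$

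For $n\ge\ell$ and large $d$, each is at most $14d\omega\le1/(4k)$. Gershgorin's theorem gives, for every $n\ge\ell$,

$$\tfrac12\sum_sb_s^2\|P_nA_s\|_2^2\le\|P_nf\|_2^2\le\tfrac32\sum_sb_s^2\|P_nA_s\|_2^2. \tag{4}$$

*Conclusion.* The law of $\langle e,x\rangle$ converges to $\mathcal N(0,1)$ with all moments, so its orthonormal polynomials converge to the Hermite polynomials. Hence, for fixed $n$, the coefficient $c_n(h,r)$ tends to the $n$-th Hermite coefficient of $h$ as $d\to\infty$ and $r\to1$. The same holds for $\phi$.

Choose $M$ so that $h$ and $\phi$ each have a nonzero Hermite coefficient with index in $[\ell,M]$. Then every atom has $\|P_{[\ell,M]}A_s\|_2\ge c$. Summing (4) over $n$ gives

$$\|P_{[\ell,M]}f\|_2\ge c\|b\|,\qquad\Big\|\sum_{n>M}P_nf\Big\|_2\le C\|b\|.$$

This proves (3). ∎

## D Proofs for Polynomial Features

**Proof of Theorem 2.** Take $\ell=2b$ with $b=\lceil3a\rceil+1$. On the event (A1), we have $\eta\le d^{-1/3}$ and $N\eta^b\le1/4$ for large $d$.

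Let $\mathcal R$ be the set of tensors $u_1\otimes\dots\otimes u_\ell$ with unit factors, and let $\|T\|_\vee=\sup_{w\in\mathcal R}\langle T,w\rangle$. The polynomial $h_T(x)=\langle T,\bar x^{\otimes\ell}\rangle$ satisfies $|h_T|\le\|T\|_\vee$ and $\mathrm{Lip}(h_T)\le\ell\|T\|_\vee$. It belongs to the model when $T\in\operatorname{range}W^\top$.

Taking each factor from a $1/(2\ell)$-net gives a set $\mathcal R_0\subset\mathcal R$ of size at most $e^{Cd}$, with $\|T\|_\vee\le2\max_{w\in\mathcal R_0}\langle T,w\rangle$. In particular, $\mathcal R$ has Gaussian width at most $C\sqrt d$.

For $\alpha\in\mathbb R^N$, put $T_\alpha=\sum_i\alpha_i\bar x_i^{\otimes\ell}$. Let $K_0$ be the Gram matrix of the tensors $\bar x_i^{\otimes\ell}$. Then

$$\|K_0-I\|_{\rm op}\le\|K_0-I\|_{\infty\to\infty}\le\tfrac14,\qquad\|T_\alpha\|_\vee\le\tfrac54\|\alpha\|_\infty. \tag{5}$$

For the last bound, view $T_\alpha$ as the matrix $\sum_i\alpha_i\bar x_i^{\otimes b}(\bar x_i^{\otimes b})^\top$. Its operator norm dominates $\|T_\alpha\|_\vee$, and the Gram matrix of the $\bar x_i^{\otimes b}$ has norm at most $5/4$.

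*Part (i).* Let $r=1/(8\sqrt N)$, and apply (A4) to the unit vectors in $r^{-1}\operatorname{conv}\mathcal R$. Since $p\ge CNd$, with high probability every $w\in\ker W\cap\operatorname{conv}\mathcal R$ has $\|w\|\le r$.

The unit ball of the norm dual to $\|\cdot\|_\vee$ is $\operatorname{conv}\mathcal R$. So by duality, for every $Y\in[-1,1]^N$,

$$\min_{T\in\operatorname{range}W^\top}\|T-T_Y\|_\vee=\max_{w\in\ker W\cap\operatorname{conv}\mathcal R}\langle T_Y,w\rangle\le r\|T_Y\|\le\tfrac14.$$

By (5), a minimizer has $\|T\|_\vee\le3/2$ and $|h_T(x_i)-y_i|\le1/2$ for all $i$. Repeat the construction on the rescaled residuals and sum the geometric series. This gives an exact interpolant in the model with $\|T\|_\vee\le3$.

*Part (ii).* The lower bound follows from $\mathcal L\ge1$ and Lemma 4 with $M=\ell$.

For the upper bound, let $\Delta=W^\top W-I$. For fixed unit tensors and $t\le1$, Bernstein's inequality gives $\mathbb P(|\langle w,\Delta w'\rangle|>t)\le2e^{-cpt^2}$. Take a union bound over $\mathcal R_0$ and a $1/4$-net of the unit sphere of the $N$-dimensional space $\{T_\alpha\}$. Since $d\le N$, with high probability all $\alpha$ satisfy

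$$|\langle T_\alpha,\Delta T_\alpha\rangle|\le\delta\|T_\alpha\|^2,\qquad\|\Delta T_\alpha\|_\vee\le\delta\|T_\alpha\|,\qquad\delta=C\sqrt{N/p}\le\tfrac13.$$

Thus $K\succeq(1-\delta)K_0\succeq I/2$. Fix $Y\in\{\pm1\}^N$ and let $\alpha=K^{-1}Y$. Then $\|T_\alpha\|\le3\sqrt N$, so $\|\Delta T_\alpha\|_\vee\le3\delta\sqrt N$.

The ERM solution is $h_T$ with $T=T_\alpha+\Delta T_\alpha$. Since it interpolates, $\|K_0\alpha\|_\infty\le1+3\delta\sqrt N$. By (5), $\|\alpha\|_\infty\le\frac43(1+3\delta\sqrt N)$, and therefore $\|T\|_\vee\le C(1+N/\sqrt p)$. ∎

## E Proofs for the Shifted ReLU

Rescaling the activation does not change $f_Y$, so take $\phi(t)=\tau(t-\tau)_+$. Put

$$q=c_0/N,\quad s=kq,\quad B=24\log N,\quad\sigma^2=1+2\tau^{-2},$$

$$\chi(t)=\mathbf 1\{t\ge\tau-1/\tau\},\qquad\nu(v)=\sum_i\phi(\langle v,x_i\rangle).$$

We take $N$ large given $c_0\le1$, so that $\tau^2\sim2\log N$. Until $c_0$ is fixed, constants do not depend on it.

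Let $g\sim\mathcal N(0,1)$. For $t\ge-1$ and $y=(\tau+t/\tau)/\sigma$, we have $y\ge\tau/2$ and $y^2\ge\tau^2+t-3$. Mills' ratio gives

$$e^{-y^2/2}\le C\tau qe^{-t/2},\qquad\mathbb P(g>y)\le Cqe^{-t/2}. \tag{6}$$

Consequently $\mathbb E\phi(\sigma g)$, $\mathbb E\phi(\sigma g)^2$ and $\mathbb E\chi(\sigma g)$ are at most $Cq$. The same holds with $g$ in place of $\sigma g$. Mills' ratio also gives $\mathbb P(\phi(g)\ge1)\ge cq$.

**Lemma 5.** *Let the inputs satisfy the event (A1), and let $v\sim\mathcal N(0,I/d)$. For $i\ne i'$ and all orthogonal $z,u\in\mathbb S$,*

$$\mathbb E_v\,\phi(\langle v,x_i\rangle)\phi(\langle v,x_{i'}\rangle)\le Cq^2,\qquad\mathbb E_v\,\nu(v)\chi(\langle v,z\rangle)(1+|\langle v,u\rangle|)\le Cq.$$

*Proof.* Consider at most three jointly Gaussian standard variables whose correlations are bounded by $\tau^{-2}$ in absolute value. Their covariance has spectrum in $[1-2\tau^{-2},\sigma^2]$. Their density is therefore at most $C$ times that of independent $\mathcal N(0,\sigma^2)$ variables. Since $d\ge\log^6N$ gives $\eta=o(\tau^{-4})$, the first bound follows.

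Write the second expectation as $\sum_iH_i$, with one term for each summand of $\nu$. We use three estimates.

1. Always $H_i\le Cq$. This follows from Cauchy–Schwarz and the independence of $\langle v,z\rangle$ and $\langle v,u\rangle$.
2. If $|\langle\bar x_i,\bar z\rangle|\le1/2$, then $H_i\le Cq^{5/4}$. Indeed, the integrand vanishes unless $\langle v,x_i+z\rangle\ge2\tau-1/\tau$. This Gaussian has variance at most $3$, so the event has probability at most $C(\tau q)^{4/3}$. The integrand has bounded $L^{100}$ norm by (6), and Hölder's inequality gives the claim.
3. If $|\langle\bar x_i,\bar z\rangle|$ and $|\langle\bar x_i,\bar u\rangle|$ are both at most $\tau^{-2}$, then $H_i\le Cq^2$, by the density comparison.

It remains to count indices. If $n$ of them satisfy $|\langle\bar x_i,\bar z\rangle|>r$, Gershgorin's theorem for their Gram matrix gives $nr^2\le1+n\eta$. So $n\le2/r^2$ whenever $\eta\le r^2/2$, and likewise for $u$. Thus at most $8$ indices fail the condition in 2, and at most $4\tau^4$ fail the condition in 3. Therefore

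$$\sum_iH_i\le C(q+\tau^4q^{5/4}+Nq^2)\le Cq.\qquad∎$$

**Lemma 6.** *With high probability, $\|v_j\|\le\sigma$ and $\nu(v_j)\le B$ for all $j\le k$.*

*Proof.* The first claim fails with probability at most $ke^{-cd/\tau^4}=o(1)$.

Fix $v$ with $\|v\|\le\sigma$. By (A1) and (6), $\mathbb P_x(\phi(\langle v,x\rangle)>t)\le C\tau qe^{-t/2}$ for $t\ge0$. Hence $\mathbb E_Xe^{\nu(v)/4}\le(1+C\tau q)^N\le e^{C\tau}$, which gives $\mathbb P_X(\nu(v)>B)\le N^{-5}$. A union bound over the $k\le N^3$ neurons finishes the proof. ∎

**Proof of Theorem 4.** Fix inputs satisfying (A1). In each sum over neurons below, we insert the factor $\mathbf 1\{\nu(v_j)\le B\}$ before applying a concentration inequality. This keeps the terms independent, and by Lemma 6 it changes none of the sums with high probability.

*The kernel matrix.* The entry $K_{ii}$ is at least the number of $j$ with $\phi(\langle v_j,x_i\rangle)\ge1$. So $K_{ii}\ge cs$ except with probability $e^{-cs}$; this bound needs no truncation.

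The sum $\sum_{i'\ne i}K_{ii'}$ has one term in $[0,B^2]$ for each neuron. By Lemma 5, its mean is at most $CkNq^2=Cc_0s$. By Chernoff's bound, it exceeds $2Cc_0s$ with probability at most $e^{-cc_0s/B^2}$.

Now fix $c_0$ small, and take a union bound over $i$. With high probability, each diagonal entry of $K$ exceeds the sum of the other entries in its row by at least $cs$. All entries are nonnegative, so $\|K^{-1}\|_{\infty\to\infty}\le C/s$. For every labeling, we can then write

$$f_Y(z)=\sum_j\theta_j\phi(\langle v_j,z\rangle),\qquad|\theta_j|\le C\nu(v_j)/s.$$

*The derivative.* Consider a great circle $t\mapsto z\cos t+u\sin t$, with $z,u\in\mathbb S$ orthogonal. The derivative of $f_Y$ along it at $t=0$, when it exists, has absolute value at most

$$\frac{C\tau}s\sum_j\nu(v_j)\,\mathbf 1\{\langle v_j,z\rangle\ge\tau\}\,|\langle v_j,u\rangle|. \tag{7}$$

Choose a net of orthogonal pairs that approximates both components within $1/(2\tau)$. It can be taken of size at most $e^{Cd\log N}$. Since $\|v_j\|\le2$, the sum in (7) is at most $\sum_jh_j$ for a nearby net point $(z',u')$, where

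$$h_j=\nu(v_j)\mathbf 1\{\nu(v_j)\le B\}\,\chi(\langle v_j,z'\rangle)\,(1+|\langle v_j,u'\rangle|).$$

Lemma 5 gives $\mathbb Eh_j\le Cq$. Independence of $\langle v_j,z'\rangle$ and $\langle v_j,u'\rangle$ gives $\mathbb Eh_j^n\le Cq\,n!\,(CB)^n$ for $n\ge2$. By Bernstein's inequality, $\sum_jh_j\le Cs$ except with probability $e^{-cs/B^2}$.

Since $s/B^2\ge c_0C_0d\log N/576$, a large $C_0$ makes this hold on the whole net with high probability. Then (7) is at most $C\tau$ for all $z,u$ and $Y$.

Two points $z,z'\in\mathbb S$ are joined by an arc of angle at most $\frac\pi2\|z-z'\|/\sqrt d$. Integrating along that arc gives $\mathcal L\le C\tau\le C\sqrt{\log N}$. ∎
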